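# Ex-Post Regret Learning with Unused Actions: Implementation without Incentive Compatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which incentive constraints long-run behavior must satisfy when randomly matched players with private values learn from ex-post regret. The answer is almost none. By adding actions to a game, a pure strategy profile can be made the unique stochastically stable state, for every monotone switching rule and all population sizes, if and only if a single type of a single player satisfies a weak incentive condition. The added actions are not used in the long run. With transfers, every social choice function can be implemented exactly in this sense if one participant has no private information. Without such a participant, one can still implement full surplus extraction and efficient bilateral trade. A first-price auction with a discount for narrow winners extracts almost the full surplus with no added actions.

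**Keywords:** Ex-Post Regret Learning; Stochastic Stability; Implementation; Incentive Compatibility; First-Price Auction; Bilateral Trade.

**JEL:** C72; C73; D44; D82; D83.

## 1 Introduction

Saran and Serrano (2010) propose ex-post regret learning as a model of how people without priors play games of incomplete information. After each encounter, a player may move to an action that would have paid more, and larger forgone gains make the move more likely. When switches are rare, the model can make sharp predictions. In a first-price auction, every bidder ends up bidding about half her valuation, whatever the frequencies of the valuations.

That bid need not be a best reply to the bids actually made. Hence the usual argument that observed behavior is incentive compatible does not apply, and we ask what takes its place. The question matters to an observer, who sees the actions that are used but perhaps not all those that are available. It also matters to a designer, who decides which actions are available.

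Our first result answers the observer's question completely. Fix a game and a pure strategy profile. Call a type an *anchor* if there is a profile of opposing actions at which her gain from imitating any type who acts differently is smaller than her worst-case loss from that imitation. The strategy profile is the unique long-run prediction in some enlarged game, for all monotone switching rules and population sizes, if and only if it has an anchor. One anchor suffices, and every other type may be playing a strictly dominated action.

The condition is necessary because someone must be the last to move when the process enters the long-run state. That player faces only actions used in the long run, so her incentives in the original game matter. For sufficiency, we add actions that occasionally set off a quick round of revisions. Everyone is steered to her prescribed action during the round, and the anchor moves last. The next round begins before players have had time to act on their regrets in the original game.

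A designer cannot choose payoffs type by type, but the construction can be adapted to use only lotteries and money. If one participant has no private information, such as a seller with a known valuation, then every social choice function is exactly implementable. Otherwise, individual rationality and a mild condition on the worst-off types suffice. We also give a simple auction in which truthful bidding is the unique long-run outcome and the winner almost always pays almost her entire valuation.

### 1.1 Related Literature

We use the random-matching process of Saran and Serrano (2010). Part (ii) of our Lemma 6.1 is a variant of their weighted cycle test, and the proof of Proposition 4.4 adapts their induction on valuations. Saran and Serrano (2007) obtain truthful bidding in first-price and double auctions by adding a friction to the learning rule. We keep the rule and change the game.

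Cabrales and Serrano (2011, 2012) study implementation under better-response dynamics and their perturbations. With interim better responses, incentive compatibility remains necessary. Kim and Wong (2010) show that adding a dominated strategy can make any strict Nash equilibrium of a symmetric game the long-run outcome of best-reply dynamics with mutations. Our added actions are not required to be dominated, and our targets need not be equilibria. Bergin and Lipman (1996) obtain arbitrary selection by choosing the mutation rates, whereas each of our games works for all monotone rates at once. We borrow from Abreu and Matsushima (1992) the use of lotteries that make truthful reporting strictly optimal.

Halpern and Pass (2012) consider bidders who minimize maximal regret directly. They show that the first-price auction guarantees half of the surplus, and that efficient, individually rational, truthful mechanisms cannot guarantee much more. Braverman, Mao, Schneider and Weinberg (2018) and Cai, Weinberg, Wildenhain and Zhang (2023) extract almost the full surplus from mean-based no-regret learners, using auctions that change over time. Our mechanisms are fixed, and our implementation theorem is exact and is not confined to auctions.

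### 1.2 Plan of the Paper

Section 2 sets out the model. Section 3 characterizes the behavior that unused actions can sustain, and Section 4 turns to mechanisms. Section 5 concludes. The proofs of the propositions are in Section 6.

## 2 Ex-Post Regret Learning

A game has $N\ge2$ positions. Position $i$ has a finite set of types $V_i$, a finite set of actions $A_i$ and payoffs $\pi_i(v_i,a_i,a_{-i})$. Each type of each position is represented by a finite nonempty population of players. A *state* specifies the distribution of actions in every population.

In each period one player is drawn for each position, and every match has a fixed positive probability. If a matched player of type $v$ plays $a$ against $a_{-i}$, her *regret* for $b\ne a$ is
$$\Delta=\max\{0,\ \pi_i(v,b,a_{-i})-\pi_i(v,a,a_{-i})\}.$$
She switches to $b$ with probability $q^{c(\Delta)}$, independently of the other players. Here $q>0$ is small, and the *cost function* $c:[0,\infty)\to(0,\infty)$ is strictly decreasing. Unmatched players keep their actions.

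Only finitely many values of $c$ matter. Saran and Serrano (2010, Section 4.2) take $c(\Delta)=1/\Delta$ at the positive regrets of the game and a larger cost for mistakes. Their footnote 22 considers the general monotone class.

The process has a unique invariant distribution $\mu_q$. A state $\sigma$ is *stochastically stable* if $\lim_{q\to0}\mu_q(\sigma)>0$. A *pure strategy profile* $s$ consists of maps $s_i:V_i\to A_i$. We write $\sigma^s$ for the state in which everyone follows $s$.

**Definition 2.1.** A game *selects* $s$ if $\sigma^s$ is its unique stochastically stable state for every cost function, all population sizes and all matching probabilities.

## 3 Long-Run Behavior with Unused Actions

An *extension* of a game has the same positions and types, larger finite action sets, and the same payoffs at all original action profiles.

Fix $s$. Let $S_i=s_i(V_i)$ be the set of actions used in position $i$, and let $S_{-i}=\prod_{j\ne i}S_j$. The gain of type $v$ from deviating to $a$ against $\theta\in S_{-i}$ is
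$$g_i(v,a,\theta)=\pi_i(v,a,\theta)-\pi_i(v,s_i(v),\theta).$$

**Definition 3.1.** Type $v$ of position $i$ is an *anchor* for $s$ if there exists $\theta^*\in S_{-i}$ such that
$$g_i(v,a,\theta^*)+\min_{\theta\in S_{-i}}g_i(v,a,\theta)<0\qquad\text{for all }a\in S_i\setminus\{s_i(v)\}.\tag{1}$$

For example, a type is an anchor if her action is her unique best reply within $S_i$ to just one profile in $S_{-i}$.

**Proposition 3.2.** *A game has an extension that selects $s$ if and only if some type of some position is an anchor for $s$. In that case, it suffices to add three actions to one position and two to each of the others.*

**Remark:** The condition can fail. Suppose each position has two types and two actions, the two types have different strictly dominant actions, and $s$ assigns every type her dominated action. Then no extension selects $s$.

### 3.1 Application: Complete Information

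If all types of a position use the same action, then (1) holds vacuously. This gives the following corollary.

**Corollary 3.3.** *If $s_i$ is constant for some $i$, then some extension selects $s$. In particular, every action profile of a complete information game is selected by some extension.*

Thus, mutual cooperation in a prisoner's dilemma can be made the unique long-run outcome, although defection remains strictly better against the only action that opponents use in the long run.

## 4 Implementation

Let $Y$ be a finite set of alternatives containing a status quo $o$. Type $v$ of position $i$ has utility $u_i(v,y)$ plus money, with $u_i(v,o)=0$. Different types of a position have different functions $u_i(v,\cdot)$. An *outcome* is a lottery over $Y$ together with a vector of transfers. Payoffs, and hence regrets, are computed from the expected utilities of outcomes.

A *social choice function* $f$ assigns an outcome to each type profile. Let $\pi_i(v,a,\theta)$ be the utility of type $v$ from $f(a,\theta)$, where $a\in V_i$ is her report and $\theta\in V_{-i}$ lists the other reports.

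**Definition 4.1.** The function $f$ is *implementable* if there is a mechanism with finite message sets $M_i\supseteq V_i$ that agrees with $f$ on profiles of reports and whose induced game selects truth-telling.

We say that $f$ is *individually rational* if $\pi_i(v,v,\theta)\ge0$ for all $i$, $v$ and $\theta$. A type $v$ is *null* if $\pi_i(v,a,\theta)\le0$ for all $a$ and $\theta$. She is *strictly null* if, in addition, each false report gives her a negative payoff against some $\theta$.

**Proposition 4.2.** *A social choice function is implementable if either of the following holds:*

1. *Some position has a single type.*
2. *The function is individually rational, one position has a strictly null type, and another position has a null type.*

The mechanism need not balance its budget when added messages are sent. However, the long-run frequency of such periods tends to zero with $q$, and so does the designer's average outlay on them.

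### 4.1 Applications: Auctions and Bilateral Trade

Let valuations and costs lie in $Z=\{0,\delta,\ldots,1\}$, where $\delta<1$.

**Corollary 4.3.** *The following social choice functions are implementable:*

1. *An object goes to a bidder with the highest valuation, who pays her valuation, while the other bidders pay nothing.*
2. *A buyer with valuation $v$ and a seller with cost $w$ trade if and only if $v>w$, at price $(v+w)/2$.*

Both functions are individually rational. A bidder or buyer with valuation $0$ is strictly null, since any positive report makes her pay against zero reports. A seller with cost $1$ is null. So the second case of Proposition 4.2 applies.

The first function leaves the bidders no rent at any profile. The second is efficient, individually rational and budget balanced. Myerson and Satterthwaite (1983) rule out this combination in Bayesian equilibrium when types are independent and have positive densities on overlapping intervals.

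### 4.2 A First-Price Auction with a Discount

A seller can do almost as well with no added messages. Let bids lie in $Z$. The highest bid wins, ties go to the lowest-numbered position, and losers pay nothing. Fix $0<\eta<\delta/3$. A winner who bids $b$ pays $\eta b$ if $b$ is the smallest bid with which she would have won, and pays $(1-2\eta)b$ otherwise.

**Proposition 4.4.** *This auction selects truthful bidding.*

In an ordinary first-price auction, a bid $b$ exposes a bidder to a regret of about $v-b$ for bidding too little and about $b$ for bidding too much. These balance at $v/2$. The discount raises the first regret to about $v$, which moves the balance to $b=v$.

In the long run, the seller receives $1-2\eta$ times the highest valuation unless the two highest valuations are within $\delta$ of each other. Suppose valuations are drawn independently from positive densities on $[0,1]$ and rounded to the grid. Then expected revenue converges to the full expected surplus as $\delta\to0$.

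## 5 Conclusion

Once unused actions are allowed, ex-post regret learning imposes only a weak incentive condition on one type. Its predictions can therefore be independent of beliefs and yet depend heavily on options that are almost never taken.

Our results concern the limit of rare switches with fixed populations, and we give no bound on how small $q$ must be. The general construction also uses the fact that all players share a cost function. Finally, an anchor is necessary for implementability, but we have not determined whether it is sufficient outside the two cases of Proposition 4.2.

## 6 Proofs

For states $\sigma\ne\tau$, let $r(\sigma,\tau)$ be the least total cost of the switches in a match that takes $\sigma$ to $\tau$, or $\infty$ if there is no such match. The transition probability is of order $q^{r(\sigma,\tau)}$. By the Markov chain tree formula (see Young (1993)), there are numbers $U(\sigma)\ge0$ such that $\mu_q(\sigma)/q^{U(\sigma)}$ has a positive finite limit. A state is stochastically stable if and only if $U(\sigma)=0$.

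Let $\rho(\sigma)$ be the largest regret that can arise in a match at $\sigma$. A transition is *greedy* if it can be made by a single switch with regret $\rho(\sigma)$. Greedy transitions have $r(\sigma,\tau)=c(\rho(\sigma))$, and all others have larger $r$. A *greedy path* is a possibly empty sequence of greedy transitions. Define
$$F(\sigma)=U(\sigma)+c(\rho(\sigma)).$$

**Lemma 6.1.**

*(i) $F(\sigma)=\min_{\tau\ne\sigma}[U(\tau)+r(\tau,\sigma)]$. In particular, $F$ does not increase along a greedy path.*

*(ii) Let $B$ be a set of states containing $\sigma$. Suppose every transition into $B$ from outside involves a switch with regret less than $\Delta$. Then $\sigma$ is not stochastically stable if a switch with regret at least $\Delta$ leads from $\sigma$ out of $B$, or if $\rho(\sigma)\ge\Delta$ and a greedy path leads from $\sigma$ out of $B$.*

*(iii) Suppose greedy paths lead from every state to a state $X$. Then $F(\sigma)\ge F(X)$ for all $\sigma$, and the inequality is strict unless a greedy path leads from $X$ to $\sigma$.*

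**Proof:** Under $\mu_q$, the probability flows into and out of any set $B$ are equal. Comparing leading exponents gives
$$\min_{\tau\in B,\ \tau'\notin B}[U(\tau)+r(\tau,\tau')]=\min_{\tau\notin B,\ \tau'\in B}[U(\tau)+r(\tau,\tau')].\tag{2}$$
Taking $B=\{\sigma\}$ proves (i). It follows that the left side of (2) is at most $F(\sigma)$ whenever a greedy path leads from $\sigma\in B$ out of $B$.

In (ii), the right side of (2) exceeds $c(\Delta)$, while the left side is at most $U(\sigma)+c(\Delta)$. Hence $U(\sigma)>0$.

In (iii), the weak inequality follows from (i). Suppose no greedy path leads from $X$ to $\sigma$. Let $B$ be the set of states from which a greedy path leads to $\sigma$. Since $X\notin B$, the left side of (2) is at most $F(\sigma)$. No transition into $B$ is greedy, so the right side exceeds $\min F=F(X)$. $\square$

**The added actions.** Propositions 3.2 and 4.2 use the same construction. Fix a type $v^*$ of position 1 and a profile $\theta^*\in S_{-1}$, and put $t=s_1(v^*)$. We call the players of this type *anchor players*. Add actions $z^1,z^3,z^5$ to position 1, and $z^2,z^4$ to every other position. The symbols $A_i$ continue to denote the original action sets.

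Each payoff is the sum of a *residual*, specified later, and a *bonus* from the tables below. We choose the unit of payoff so that all residuals lie in an interval of length one. This is harmless because Definition 2.1 ranges over all cost functions.

| Position 1 | $a_{-1}$ contains $z^2$ | $a_{-1}$ contains $z^4$ but not $z^2$ | $a_{-1}=\theta^*$ | $a_{-1}\in A_{-1}\setminus\{\theta^*\}$ |
|---|---|---|---|---|
| $a\in A_1$ | $0$ | $40^\dagger$ | $0$ | $0$ |
| $z^1$ | $0$ | $0$ | $-2$ | $10$ |
| $z^3$ | $60$ | $0$ | $-2$ | $-2$ |
| $z^5$ | $0$ | $40^\dagger$ | $-E$ | $-2$ |

| Position $j\ge2$ | $a_1=z^3$ | $a_1=z^5$ | $a_{-j}\in S_{-j}$ | otherwise |
|---|---|---|---|---|
| $a\in A_j$ | $0$ | $30^\dagger$ | $0$ | $0$ |
| $z^2$ | $0$ | $0$ | $10$ | $20$ |
| $z^4$ | $50$ | $0$ | $-4$ | $0$ |

Here $10<E\le15$. A bonus marked $\dagger$ is paid if the action is *rewarded* for the player's type, and is zero otherwise. The action $s_i(v)$ is always rewarded for $v$, and $z^5$ is rewarded for $v^*$. The actions $z^1,\ldots,z^4$ are never rewarded. Both applications will satisfy the following condition.

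**(R)** Suppose position $i=1$ faces a profile containing $z^4$ but not $z^2$, or position $i\ge2$ faces a profile containing $z^5$ but not $z^2$. Then $s_i(v)$ is the unique best reply of type $v$, except that the best replies of anchor players are exactly $t$ and $z^5$.

Let $X$ be the state in which one anchor player plays $z^5$ and everyone else follows $s$.

**Lemma 6.2.** *Suppose (R) holds.*

*(i) $\rho(\sigma)\ge9$ for every $\sigma$. If $z^5$ is present, then $\rho(\sigma)\ge\min\{E-1,11\}$. If any of $z^1,\ldots,z^4$ is present, or a player in position 1 uses an action in $A_1\setminus S_1$, then $\rho(\sigma)\ge13$.*

*(ii) A greedy path leads from every state to $X$.*

**Proof:** Residuals change regrets by at most one, and regrets in the last two columns of either table are at most 21. Hence the first applicable rule in the following list describes the greedy switches.

- (P1) If $z^2$ is present and some player in position 1 is not playing $z^3$, such a player switches to $z^3$.
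- (P2) If $z^3$ is present and some player outside position 1 is not playing $z^4$, such a player switches to $z^4$.
- (P3) If $z^4$ is present and some player in position 1 has an unrewarded action, such a player switches to a best reply described in (R).
- (P4) If $z^5$ is present and some player outside position 1 has an unrewarded action, such a player switches to her prescribed action.

The respective regrets are within one of 60, 50, 40 and 30. If $z^2$ is present, then (P1) or (P2) applies, which justifies using (R) in the last two rules. If $z^3$ is present, one of the first three rules applies.

For (i), we may therefore assume that $z^2$ and $z^3$ are absent. A player using $z^4$ then has regret at least 13. If position 1 uses $z^1$ or an action in $A_1\setminus S_1$, a player in position 2 can have regret at least 19. In the remaining states, a player using $z^5$ has regret at least $E-1$ against $\theta^*$ and at least 11 against other profiles. If $z^5$ is also absent, a player in position 2 has regret at least 9 for $z^2$.

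For (ii), note that greedy switches go to best replies and, by (i), have regret at least 9. We first show that every infinite greedy path reaches a state containing $z^2$. Suppose one does not.

Along this path, $z^3$ is never a best reply and so is never adopted. While it is present, (P2) or (P3) applies. Neither rule undoes the other, so $z^3$ eventually disappears.

From then on, $z^4$ is never adopted. While it is present, (P3) applies until all actions in position 1 are rewarded. If $z^5$ were then absent, regrets in position 1 would be at most 11, while $\rho\ge13$. The greedy switch would be made outside position 1, and would go to $z^2$. So $z^5$ is present, and (P4) removes $z^4$.

After that, the only greedy switches outside position 1 are those of (P4). In position 1, they go from $z^5$ to $A_1$, or from $A_1\cup\{z^5\}$ to $z^1$. Each player can make at most two such switches, a contradiction.

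Once $z^2$ is present, (P1) moves all of position 1 to $z^3$, and (P2) moves everyone else to $z^4$. Next, (P3) moves every player in position 1. By (R), we can send exactly one anchor player to $z^5$ and the rest to their prescribed actions. Finally, (P4) leads to $X$. $\square$

**Proof of Proposition 3.2:** *Necessity.* Suppose an extension selects $s$. Let $D$ be its largest regret, choose $C>2D$, and take $c(\Delta)=C-\Delta$ on $[0,D]$. Any two switches together cost more than $C$.

By Lemma 6.1(i), there is $\tau\ne\sigma^s$ with
$$U(\tau)+r(\tau,\sigma^s)=C-\rho(\sigma^s).$$
Since $U(\tau)>0$, we have $r(\tau,\sigma^s)<C$. So the transition is a single switch, of cost $C-\Delta$ with $\Delta>0$, and $U(\tau)=\Delta-\rho(\sigma^s)$. Say that type $v$ of position $i$ switches from $x$ to $s_i(v)$ against $\theta^*$. Everyone else follows $s$, so $\theta^*\in S_{-i}$.

Fix $a\in S_i\setminus\{s_i(v)\}$. Write $g^*=g_i(v,a,\theta^*)$ and $\underline g=\min_{\theta\in S_{-i}}g_i(v,a,\theta)$. If $a=x$, then $\underline g\le g^*=-\Delta$, and (1) holds.

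Otherwise, let $\sigma^a$ be the state reached when the player switches to $a$ instead. This costs at most $C-\Delta-g^*$, so Lemma 6.1(i) gives
$$0<U(\sigma^a)\le\rho(\sigma^a)-\rho(\sigma^s)-g^*.$$
Because $a\in S_i$, nobody faces a profile at $\sigma^a$ that she could not face at $\sigma^s$. Only the deviator's regrets can be larger, and thus
$$\rho(\sigma^a)\le\rho(\sigma^s)+\max\{0,-\underline g\}.$$
Hence $g^*<\max\{0,-\underline g\}$. Since $\underline g\le g^*$, this implies (1).

*Sufficiency.* Relabel the positions so that the anchor $v^*$ is in position 1. Let $\theta^*$ be as in (1), and write $g(a,\theta)=g_1(v^*,a,\theta)$. There is $\varepsilon\in(0,1)$ such that, for every $a\in S_1\setminus\{t\}$,
$$\varepsilon+g(a,\theta^*)<\max\big(\{0\}\cup\{-g(a,\theta):\theta\in S_{-1}\setminus\{\theta^*\}\}\big).\tag{3}$$
Indeed, this is clear if $g(a,\theta^*)<0$. Otherwise, the minimum in (1) is attained away from $\theta^*$.

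Normalize the original payoffs to lie in $[0,1]$ and set $E=10+\varepsilon$. Reward only the prescribed actions, and $z^5$ for $v^*$. Against $a_{-i}\in A_{-i}$, the residual of an original action is its original payoff, and that of an added action is $\pi_i(v,s_i(v),a_{-i})$. Against other profiles, all residuals are zero. This defines an extension satisfying (R).

We have $\rho(\sigma^s)=10$, and a switch with regret $E$ leads from $X$ to $\sigma^s$. By Lemma 6.1(i),
$$U(X)\ge U(\sigma^s)+c(10)-c(E)>0.$$
Also, $\rho(X)\le12$, and this regret is attained by the player using $z^5$. Let $\tau$ be stochastically stable. Lemmas 6.1(iii) and 6.2(ii) give $c(\rho(\tau))=F(\tau)\ge F(X)>c(\rho(X))$. Therefore
$$\rho(\tau)<\rho(X)\le12.\tag{4}$$

Let $B$ be the set of states in which some non-anchor player uses $z^5$ or an original action other than her prescribed one. By the tables, any transition into $B$ involves a switch with regret at most 5. Since $X\notin B$ and $\rho(\tau)\ge9$, Lemma 6.1(ii) shows that $\tau\notin B$.

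By (4) and Lemma 6.2(i), all non-anchor players therefore follow $s$ at $\tau$, and anchor players use actions in $S_1\cup\{z^5\}$. An anchor player using $z^5$ would face the same profiles as at $X$, contradicting (4). So all anchor players use actions in $S_1$.

Suppose one of them uses $a\ne t$. Players in position 2 have regret 10 for $z^2$. Against each $\theta\in S_{-1}\setminus\{\theta^*\}$, the deviator has regret $10-g(a,\theta)$ for $z^1$. By (3),
$$\rho(\tau)>E+g(a,\theta^*).$$
On the other hand, an anchor player's regret for $a$ equals $E+g(a,\theta^*)>9$ when she plays $z^5$ against $\theta^*$, and is at most 3 otherwise. Apply Lemma 6.1(ii) to the set of states in which some anchor player uses $a$. This set excludes $X$, so $\tau$ is not stochastically stable, a contradiction. Hence $\tau=\sigma^s$. $\square$

**Proof of Proposition 4.2:** Let $s$ be truth-telling, so that $A_i=S_i=V_i$. Define
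$$h_i(\theta)=\min_{v\in V_i}\pi_i(v,v,\theta).$$
Relabel the positions so that position 1 has the single type in case 1, or the strictly null type in case 2. Call this type $v^*$. In both cases,
$$\pi_1(v^*,a,\theta)\le\pi_1(v^*,v^*,\theta)=h_1(\theta)\qquad\text{for all }a,\theta.\tag{5}$$
Choose $\theta^*_3,\ldots,\theta^*_N$ arbitrarily. Then choose a type $\theta^*_2$ that attains $h_2(a_1,\theta^*_3,\ldots,\theta^*_N)$ for every $a_1\in V_1$. In case 1 there is only one $a_1$. In case 2, let position 2 be the one with a null type, and choose that type.

*The mechanism.* Let $\ell_i(v)$ be the lottery that gives $y$ a probability proportional to $\exp u_i(v,y)$. Let $p_i(v)=\sum_y\ell_i(v)(y)\log\ell_i(v)(y)$. The strictly concave function
$$\ell\mapsto\sum_y\ell(y)\,[u_i(v,y)-\log\ell(y)]$$
is maximized at $\ell_i(v)$, and different types have different lotteries. Thus type $v$ strictly prefers $\ell_i(v)$ at price $p_i(v)$ to any other type's lottery and price.

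Set $E=15$, and reward all reports and $z^5$ for all types. The bonuses are then independent of types and are paid in money. The residuals are the utilities of the following outcomes.

- At a profile of reports, apply $f$.
- At a profile containing $z^4$ or $z^5$ but none of $z^1,z^2,z^3$, read $z^5$ as $v^*$ and $z^4$ as some fixed report. Use the lottery $\frac1N\sum_i\ell_i(a_i)$ and charge position $i$ the amount $p_i(a_i)/N$.
- At every other profile, choose $o$. A position $i$ that sends $z^1$ or $z^2$ against a profile of reports $\theta$ receives $h_i(\theta)$. There are no other residual transfers.

In the second case, a player's payoff is her own term plus terms that do not depend on her report. Hence (R) holds.

*Truth-telling minimizes $\rho$.* By the definition of $h_i$, we have $\rho(\sigma^s)=10$. Every state containing an added message has $\rho\ge11$ by Lemma 6.2(i).

Consider a state containing only reports. If position 1 can face some $\theta\ne\theta^*$, then (5) gives an anchor player regret at least 10 for $z^1$. Otherwise, everyone outside position 1 reports according to $\theta^*$. Type $\theta_2^*$ of position 2 is then truthful and has regret 10 for $z^2$. Thus $\rho\ge10$ everywhere.

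*Stochastic stability.* At $X$, the player using $z^5$ has regret at least 14 for $t$ against $\theta^*$, and $t$ is a best reply by (5). Her regrets against other profiles, and all other players' regrets, are at most 13. So the transition from $X$ to $\sigma^s$ is greedy.

By Lemmas 6.1 and 6.2, $F(\sigma^s)=F(X)=\min F$. Consequently, for every $\tau$,
$$U(\tau)=F(\tau)-c(\rho(\tau))\ge F(X)-c(10)=U(\sigma^s).$$
Equality requires both that $\rho(\tau)=10$ and that a greedy path lead from $X$ to $\tau$. Let $\tau$ be such a state. It contains only reports.

A greedy switch to a report or to $z^5$ can occur in only two ways. Either it is a switch under (P3) or (P4), or it goes from $z^5$ to a best reply to $\theta^*$. By (R) and induction along the path from $X$, non-anchor players never adopt $z^5$ or a false report. An anchor player adopts a false report only if it is a best reply to $\theta^*$.

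In case 1, this proves $\tau=\sigma^s$. In case 2, suppose an anchor player makes a false report $a$ at $\tau$. Then $\pi_1(v^*,a,\theta^*)=0$. Since $v^*$ is strictly null, $\pi_1(v^*,a,\theta)<0$ for some $\theta\ne\theta^*$. She can face this profile because her opponents are truthful. Her regret for $z^1$ then exceeds 10, a contradiction. $\square$

**Proof of Proposition 4.4:** We use two bounds for a bidder with valuation $v$.

First, raising a bid to $b$ has regret at most $\max\{0,v-\eta b\}$. This is because a raise can help only by turning a loss into a win. Second, lowering a bid from $v$ has regret at most $(1-2\eta)v$. This is because truthful bidding gives a nonnegative payoff, so a cut can help only by reducing the price.

Let $\sigma$ be stochastically stable. Each of the following steps applies Lemma 6.1(ii).

*Bidders with valuation zero bid zero.* Otherwise, in some match among such bidders, the winner pays a positive price and has positive regret for bidding zero. Let $B$ be the set of states in which her population has at most as many zero bids as at $\sigma$. Her switch leaves $B$. Entering $B$ requires a member of this population to abandon zero, which has no regret. This is a contradiction.

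*Nobody overbids.* Suppose a bidder with valuation $v\ge\delta$ bids $a>v$. Against zero bids, her smallest winning bid is $0$ or $\delta$. Her regret for that bid is at least $(1-2\eta)a-\eta\delta$.

Let $B$ be the set of states in which her population has at least as many bids of $a$ or more as at $\sigma$. Her switch leaves $B$. Entering $B$ requires a raise with regret at most $v-\eta a$. But
$$(1-2\eta)a-\eta\delta-(v-\eta a)=(a-v)-\eta(a+\delta)\ge\delta-2\eta>0,$$
a contradiction.

*Nobody underbids.* We use induction on $v\ge\delta$, treating position 1 last for each $v$. Suppose a bidder with valuation $v$ in position $i$ bids less than $v$. There is a match in which her smallest winning bid is exactly $v$. If $i\ge2$, match her with valuation $v-\delta$ in position 1. If $i=1$, match her with valuation $v$ in position 2. These opponents are truthful by induction. Fill the other positions with valuation zero.

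Her regret for bidding $v$ is $(1-\eta)v$. Let $B$ be the set of states in which her population has at most as many truthful bids as at $\sigma$. Her switch leaves $B$. Entering $B$ requires a switch away from $v$, whose regret is less than $(1-\eta)v$ by the two bounds. This contradiction shows that everyone bids truthfully at $\sigma$. $\square$
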